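\documentclass[10pt,twocolumn,twoside,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\mc}{\mathcal}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ns}{\mc N_{\mathrm{s}}}
\newcommand{\Nt}{\mc N_{\mathrm{t}}}
\newcommand{\Next}{\mc N^{\mathrm{ext}}}
\newcommand{\Nint}{\mc N^{\mathrm{int}}}
\newcommand{\Yg}{\mathrm{Y}_{\!\mathrm{g}}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\kb}{k_{\mathrm{bal},i}}
\newcommand{\Hu}{H_{\mathrm{u}}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp angle limits for self-balancing of single-phase grid-forming converters in loaded lossless three-phase networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

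\begin{abstract}
Single-phase grid-forming converters can synchronize to a balanced three-phase voltage through standard transformers. The known topological conditions for this effect are derived at zero power flow. This work asks how far a network can be loaded before the effect is lost. We study balanced operating points of droop-controlled converters in lossless, phase-symmetric, quasi-steady-state networks that self-balance at zero power flow. Our main result shows that, at nominal voltage magnitudes, the limit on angle differences below which stability is guaranteed for all branch susceptances takes only four values. Which value applies depends only on the first transformer winding seen from either end of the paths between converters. The values are explicit functions of a bound on the product of voltage droop gain and grid strength, and tend to $0^\circ$, $36^\circ$, $60^\circ$, and $90^\circ$ for stiff voltage control. The guarantee in the $36^\circ$ case uses a cycle condition that holds whenever no transformer lies on a cycle of converter-free buses. As a consequence, we characterize the topologies for which the positive-sequence model decides stability at all operating points with angle differences below $90^\circ$. We also show that the $60^\circ$ limit applies to the total angle spread in any topology with a three-phase converter if all single-phase converters export active power, and we derive a tight local bound on the phase-balancing gain. Closed-form examples illustrate the results.
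\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{rid-forming} converters are moving from bulk generation sites into distribution systems, where many devices connect to a single phase. A synchronous machine keeps its three phases $120^\circ$ apart by construction, and so does a three-phase converter under standard droop control \cite{CDA93}. Three single-phase converters do not. Their phase balance is an equilibrium of a dynamical system and may be stable or unstable.

Lu \emph{et al.} \cite{LDZJ22} showed that three delta-connected droop-controlled converters balance spontaneously. Nudehi and Gro\ss{} \cite{NG22} extended this effect to networks. They give conditions on the transformer interconnections under which single-phase converters balance, either on their own or with the help of a three-phase converter, and they propose a phase-balancing feedback. Their conditions involve only the topology and hold for all branch parameters. However, they rest on a linearization at zero power flow. Later work applies the feedback to fault ride through \cite{BG23} and controls the phase differences within one delta-connected source \cite{MD25}.

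Loaded networks are well understood if every converter imposes a balanced voltage. For lossless networks with constant voltage magnitudes, an operating point is stable if the angle difference across every branch is below $90^\circ$ \cite{SDB13}. Voltage droop is included in \cite{SOA14}, and Niehues \emph{et al.} \cite{NDBH24} give local conditions that are tight for two identical converters \cite{BNB26}. The conditions in \cite{NKD20} cover unbalanced and lossy networks, but still assume balanced converter voltages. None of these models contains the modes in which the phases of one bus move against each other.

This leaves a natural question that, to the best of our knowledge, has not been studied: what replaces the $90^\circ$ rule if phase balance is left to the network? One might expect an answer that deteriorates with the size of the network or the number of transformers. Our main contribution is to show that it does not.

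We use the lossless three-phase branch models of \cite{NG22} and consider balanced operating points of networks that self-balance at zero power flow. Every topology is assigned to one of four classes according to the first transformer winding seen from either end of the paths between converters. At nominal voltage magnitudes, and for a given bound on the product of voltage droop gain and grid strength, the class determines the exact angle limit below which stability holds for all branch susceptances. The four limits are given in closed form and tend to
\[
0^\circ,\quad 36^\circ,\quad 60^\circ,\quad 90^\circ
\]
for stiff voltage control. Each limit is tight for \emph{every} topology in its class. The stability guarantee for the $36^\circ$ class needs a condition on cycles (Assumption~\ref{as:cycle}), which is weaker than the one imposed in \cite{NG22}. The other classes need no such condition. The largest limit coincides with the positive-sequence limit that follows from \cite{NDBH24}. The other three are caused by a loss of phase balance that the positive-sequence model cannot detect.

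We also give sufficient conditions for arbitrary voltage magnitudes, and two remedies for unfavorable topologies. First, if a three-phase converter is present and the single-phase converters all export or all import active power, then the $60^\circ$ limit holds for the total angle spread at nominal magnitudes. Second, a local $2\times2$ condition on the phase-balancing gain removes the additional instability in every network of our model.

The tools are classical: symmetrical components \cite{F18}, Kron reduction \cite{DB13}, the splitting of a stability test into two-bus tests \cite{NKD20,NDBH24}, and flows and random walks on electrical networks \cite{LP16}. The main new step is a comparison between the Kron-reduced zero-sequence and positive-sequence networks that loses no constant factor (Lemmas~\ref{lem:flow} and~\ref{lem:walk}).

Section~\ref{sec:setup} states the problem, and Sections~\ref{sec:network} and~\ref{sec:control} introduce the network and converter models. Section~\ref{sec:stability} contains the results and proofs. Examples are given in Section~\ref{sec:cases}, and Section~\ref{sec:summary} concludes.

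\subsection*{Mathematical notation}
We write $j=\sqrt{-1}$ and $\alpha=e^{j2\pi/3}$. The conjugate of $x$ is $\bar x$ and its conjugate transpose is $x^*$. Products and exponentials of vectors are taken element-wise. The vector of ones is $\one$, and $\Pi=I_3-\frac13\one\one^{\mathsf T}$. A real symmetric matrix $L$ is identified with the Hermitian form $L(x)=x^*Lx$. A path does not repeat nodes, and two parallel branches form a cycle.

\section{Motivation and problem setup}\label{sec:setup}
Consider two buses that each host three single-phase converters with constant, nominal voltage magnitudes. If the buses are joined by a line with uncoupled phases, they stay synchronized up to an angle difference of $90^\circ$, but nothing restores the phase balance. If they are joined by a grounded-wye/delta ($\Yg\Delta$) transformer, the phases balance at zero power flow \cite{NG22}.

The positive-sequence model is the same in both cases. Nonetheless, we will see in Section~\ref{sec:cases} that the second system has an eigenvalue proportional to $\cos36^\circ-\cos\theta$, where $\theta$ is the angle difference net of the transformer phase shift. The transformer thus destabilizes the balanced state once the power transfer exceeds $\sin 36^\circ\approx59\%$ of the positive-sequence limit.

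Our objective is to find the corresponding limit for a general topology. As in \cite{NG22}, we look for guarantees that hold for all branch susceptances.

\section{Power network model}\label{sec:network}

\subsection{Topology and branch model}
The network is a finite graph $\mc G$ of three-phase buses and lossless three-phase branches, without self-loops. Each bus in $\Ns$ hosts three $\Yg$-connected single-phase converters, and each bus in $\Nt$ hosts a three-phase converter that imposes a balanced voltage. The buses $\Next=\Ns\cup\Nt$ are \emph{exterior}. The remaining buses $\Nint$ are \emph{interior} and inject no current. Balanced constant power loads at exterior buses are absorbed in the setpoints. In contrast to \cite{NG22}, we do not consider single-phase laterals.

The voltage of phase $\nu\in\{0,1,2\}$ at bus $i$ is written as
\[
V_{i,\nu}=V_i^0+\alpha^{-\nu}V_i^++\alpha^{\nu}V_i^-.
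\]
A branch $e=(i,k)$ has susceptance $b_e>0$, phase shift $\varphi_e$, and admittance matrix $-j\mc B_e$ with $\mc B_e$ real and symmetric. In per unit, the standard branch models used in \cite{NG22} read
\begin{multline}\label{eq:branch}
\tfrac13V^*\mc B_eV=b_e\big(|V_i^+-e^{j\varphi_e}V_k^+|^2\\
+|V_i^--e^{-j\varphi_e}V_k^-|^2+z_e(V^0)\big),
\end{multline}
with $z_e$ given in Table~\ref{tab:branch}.

\begin{table}[t]\centering
\caption{Zero-sequence term of a branch $e=(i,k)$}\label{tab:branch}
\begin{tabular}{|l|c|c|}\hline
Branch & $z_e(y)$ & Terminals $i$, $k$\\ \hline
Line, $\Yg\Yg$ & $|y_i-y_k|^2$ & --\\ \hline
$\Yg\Delta$ & $|y_i|^2$ & grounded, open\\ \hline
$\Yg\Y$, $\Y\Y$, $\Y\Delta$, $\Delta\Delta$ & $0$ & open, open\\ \hline
\end{tabular}
\end{table}

Lines and $\Yg\Yg$ transformers have $\varphi_e=0$ and are called \emph{through} branches. All other branches are \emph{blocking}. The $\Yg$ terminal of a $\Yg\Delta$ transformer is called \emph{grounded}. Every other terminal of a blocking branch carries no zero-sequence current and is called \emph{open}. The following assumption is in force throughout.

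\begin{assumption}{\bf(Consistent network)}\label{as:basic}
The graph $\mc G$ is connected, $|\Next|\geq2$, and there are bus angles $\varphi_i$ with $\varphi_e=\varphi_i-\varphi_k$ modulo $2\pi$ for every branch $e=(i,k)$.
\end{assumption}

Our results are stated in terms of the following classification.

\begin{definition}{\bf(Links and network class)}\label{def:class}
A \emph{link} is a path between two distinct exterior buses whose other buses are all interior. An end $i\in\Ns$ of a link is \emph{grounded} (\emph{open}) if, starting from $i$, the first blocking branch of the link is entered at a grounded (open) terminal. Ends in $\Nt$, and ends of links without a blocking branch, are neither. A link has
\begin{itemize}
\item class $0$ if both ends are open,
\item class $1$ if one end is open and the other is grounded,
\item class $2$ if one end is open and the other is in $\Nt$,
\item class $3$ if no end is open.
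\end{itemize}
The class $\chi$ of the network is the smallest class of its links.
\end{definition}

Two further assumptions are used where indicated.

\begin{assumption}{\bf(Source of phase balance)}\label{as:ground}
Either $\Nt\neq\emptyset$, or some bus in $\Ns$ is joined to a grounded terminal by a possibly empty path of through branches.
\end{assumption}

Without phase-balancing feedback, this assumption is necessary for stability even at zero power flow (see Section~\ref{subsec:dyn}).

Next, a \emph{zone} is a connected component of the graph formed by the interior buses and the through branches between them. A zone is \emph{exposed} if a through branch joins it to a bus in $\Ns$.

\begin{assumption}{\bf(Cycle condition)}\label{as:cycle}
No branch with an open terminal in an exposed zone lies on a cycle of interior buses.
\end{assumption}

Assumption~\ref{as:cycle} permits arbitrary meshes of lines and arbitrary cycles through converter buses. It is implied by \cite[Assumption~1]{NG22} as stated there. In a simple graph, requiring all paths between two buses to contain equally many transformers excludes transformers from all cycles.

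\subsection{Reduced sequence networks}
Eliminating the interior buses amounts to minimizing the sum of \eqref{eq:branch} over their voltages. For $x\in\C^{\Next}$, let
\[
L(x)=\min_y\!\!\sum_{e=(i,k)}\!\!b_e|y_i-y_k|^2,\quad
Z(x)=\min_y\sum_eb_ez_e(y),
\]
where $y$ ranges over the extensions of $x$ to all buses. The reduced admittance matrix $-j\mc B$ is then given by
\begin{equation}\label{eq:reduced}
\tfrac13V^*\mc BV=L(e^{-j\varphi}V^+)+L(e^{j\varphi}V^-)+Z(V^0).
\end{equation}
Kron reduction preserves Laplacians with and without shunts \cite{DB13}. Hence
\begin{align}
L(x)&=\sum\nolimits_{i<k}\ell_{ik}|x_i-x_k|^2,\nonumber\\
Z(x)&=\sum\nolimits_{i<k}\ell^0_{ik}|x_i-x_k|^2+\sum\nolimits_ig_i|x_i|^2,\label{eq:Z}
\end{align}
with nonnegative coefficients that are symmetric in $i$ and $k$. We have $\ell_{ik}>0$ if and only if a link joins $i$ and $k$, and we call such buses \emph{coupled}. The graph of coupled pairs is connected. The sum $\ell_i=\sum_{k\neq i}\ell_{ik}$ is the short-circuit susceptance, or grid strength, seen from bus $i$.

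We will use the standard random walk form of these coefficients \cite[Ch.~2]{LP16}. Let $B_n$ be the total susceptance incident to bus $n$. An \emph{excursion} from $i$ to $k$ is a walk $\omega=(i,e_0,n_1,\ldots,n_r,e_r,k)$ with $r\geq0$, exterior ends, and interior buses $n_1,\dots,n_r$ that may repeat. Its weight
\begin{equation}\label{eq:weight}
W(\omega)=\frac{b_{e_0}\cdots b_{e_r}}{B_{n_1}\cdots B_{n_r}}
\end{equation}
is invariant under reversal. Expanding the Schur complement in a Neumann series shows that $\ell_{ik}$ is the total weight of the excursions from $i$ to $k\neq i$. Note that $W(\omega)/b_{e_0}$ is the probability of the steps $e_1,\dots,e_r$ for the random walk that chooses branches in proportion to their susceptance and stops at exterior buses.

The coefficients of $Z$ arise in the same way from the \emph{zero-sequence walk}, which ignores open terminals and is killed when it enters a grounded terminal. Specifically, $\ell^0_{ik}$ is the weight of such walks from $i$ that stop at $k$, and $g_i$ is the weight of those that are killed.

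\section{Grid-forming converter control}\label{sec:control}
In a frame rotating at the nominal frequency, write
\[
V_{i,\nu}=v_{i,\nu}\,\alpha^{-\nu}e^{j(\theta_{i,\nu}+\varphi_i)}.
\]
Thus, all angles are measured net of the nominal phase shifts. Let $\boldsymbol\theta_i,\boldsymbol v_i,\boldsymbol P_i,\boldsymbol Q_i\in\mathbb R^3$ collect the angles, magnitudes, and per unit power injections of the three phases. A bus $i\in\Ns$ uses the generalized three-phase droop control of \cite{NG22}. Up to a scaling of the phase-balancing gain, it is
\begin{subequations}\label{eq:droop}
\begin{align}
\dot{\boldsymbol\theta}_i&=m_{p,i}(P_i\one-\boldsymbol P_i)-\kb\Pi\boldsymbol\theta_i,\\
\tau_i\dot{\boldsymbol v}_i&=v_i\one-\boldsymbol v_i+m_{q,i}(Q_i\one-\boldsymbol Q_i)-\tau_i\kb\Pi\boldsymbol v_i,
\end{align}
\end{subequations}
with setpoints $P_i,Q_i,v_i$, gains $m_{p,i},m_{q,i},\tau_i>0$, and $\kb\geq0$. For $\kb=0$, these are three independent single-phase droop controls. At a bus $i\in\Nt$, the three phases share one angle and one magnitude, which are driven by the phase-averaged powers.

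A \emph{balanced operating point} is given by phasors $E_i=v_ie^{j\theta_i}$ with $v_i>0$ for $i\in\Next$, together with the consistent setpoints
\begin{equation}\label{eq:s}
s_i\coloneqq Q_i-jP_i=\sum\nolimits_{k\neq i}\ell_{ik}s_{ik},\quad s_{ik}\coloneqq E_i(\bar E_i-\bar E_k).
\end{equation}
We write $\theta_{ik}\in(-\pi,\pi]$ for the angle of $E_i\bar E_k$. The magnitudes are \emph{nominal} if $v_i=1$ for all $i\in\Next$.

\begin{definition}{\bf(Stability)}
A balanced operating point is \emph{stable} if the Jacobian has a simple zero eigenvalue, which corresponds to a common rotation, and all other eigenvalues have negative real part. It is \emph{unstable} if some eigenvalue has positive real part. It is \emph{positive-sequence stable} if it is stable after all buses in $\Ns$ are moved to $\Nt$.
\end{definition}

Even in the positive-sequence model, angle limits depend on the voltage droop gain relative to the grid strength \cite{NDBH24}. We measure this by a number $\mu>0$ such that
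\begin{equation}\label{eq:mu}
m_{q,i}\,v_i\,\ell_i\leq\mu\quad\text{for all }i\in\Next,
\end{equation}
and define
\[
\kappa\coloneqq1+2\mu,\qquad d_{ik}\coloneqq\kappa|E_i-E_k|^2 .
\]
For example, a $1\%$ droop and a short-circuit ratio of ten give $\mu=0.1$. Stiff voltage control is the limit $\mu\to0$.

\section{Stability conditions}\label{sec:stability}
We first separate the balanced and unbalanced modes and solve the two-bus problems. We then compare a general network with a sum of two-bus networks.

\subsection{Overall system dynamics}\label{subsec:dyn}
For $\xi\in\C^{\Next}$, and for $a,u\in\C^{\Next}$ that vanish on $\Nt$, define
\begin{align}
H_+(\xi)&=L(E\xi)+\sum_i\big(\re(s_i\xi_i^2)+c_i(\re\xi_i)^2\big),\nonumber\\
\Hu(a,u)&=Z(Ea)+L(\bar Eu)+K(a,u)\nonumber\\
&\quad+\sum_i\Big(2\re(s_ia_i\bar u_i)+\frac{c_i}{2}|a_i+u_i|^2\Big),\label{eq:Hu}
\end{align}
where $c_i=v_i/m_{q,i}$ and
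\[
K(a,u)=\sum_{i\in\Ns}\frac{\kb}{2}\Big(\frac{|a_i-u_i|^2}{m_{p,i}}+\tau_ic_i|a_i+u_i|^2\Big).
\]

\begin{lemma}{\bf(Balanced and unbalanced modes)}\label{lem:modes}
A balanced operating point is positive-sequence stable if and only if $H_+$ is positive semidefinite with kernel $j\mathbb R\one$. It is stable if and only if, in addition, $\Hu$ is positive definite. It is unstable if $H_+$ or $\Hu$ takes a negative value.
\end{lemma}
\begin{IEEEproof}
The active and reactive phase powers are the derivatives of $\frac12V^*\mc BV$ with respect to $\theta_{i,\nu}$ and $\ln v_{i,\nu}$. Perturb the operating point $V$ to $Ve^{\zeta}$, where $\zeta=\eta+j\delta$ with $\eta,\delta$ real. In these coordinates the Jacobian is $-D\mc H$, where $D$ is diagonal and positive, and the symmetric matrix $\mc H$ has the quadratic form
\begin{multline}\label{eq:hess}
(V\zeta)^*\mc B(V\zeta)+\sum_{i,\nu}\big(\re(s_i\zeta_{i,\nu}^2)+c_i\eta_{i,\nu}^2\big)\\
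+\sum_{i\in\Ns}\kb\Big(\frac{\|\Pi\delta_i\|^2}{m_{p,i}}+\tau_ic_i\|\Pi\eta_i\|^2\Big).
\end{multline}
The matrix $D\mc H$ is similar to $D^{1/2}\mc HD^{1/2}$. Its eigenvalues are therefore real, and it has the same inertia as $\mc H$.

Write $\zeta_{i,\nu}=\xi_i+a_i\alpha^\nu+\bar u_i\alpha^{-\nu}$, where $a_i=u_i=0$ on $\Nt$. The positive, zero, and negative sequence components of $V\zeta$ are $e^{j\varphi}E\xi$, $e^{j\varphi}Ea$, and $e^{j\varphi}E\bar u$. Moreover,
\begin{gather*}
\textstyle\sum_\nu\zeta_{i,\nu}^2=3(\xi_i^2+2a_i\bar u_i),\quad \|\Pi\delta_i\|^2=\tfrac32|a_i-u_i|^2,\\
\|\eta_i\|^2=3(\re\xi_i)^2+\|\Pi\eta_i\|^2,\quad\|\Pi\eta_i\|^2=\tfrac32|a_i+u_i|^2 .
\end{gather*}
By \eqref{eq:reduced}, the first term in \eqref{eq:hess} is three times
\[
L(E\xi)+L(e^{-2j\varphi}\bar Eu)+Z(e^{j\varphi}Ea).
\]
Now replace $(a,u)$ by $e^{2j\varphi}(a,u)$. This leaves all bus terms unchanged and removes $\varphi$ from the second term. The third term becomes $Z(e^{3j\varphi}Ea)$, which equals $Z(Ea)$ because $\ell^0_{ik}>0$ implies $e^{j\varphi_i}=e^{j\varphi_k}$. Hence \eqref{eq:hess} equals $3H_+(\xi)+3\Hu(a,u)$. If all exterior buses belong to $\Nt$, only $H_+$ remains.
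\end{IEEEproof}

If Assumption~\ref{as:ground} fails, all $\kb$ vanish, and $E=\one$, then $\Hu(\one,-\one)=Z(\one)=0$. This shows the necessity claimed above.

Let $H_L$ be the form obtained from \eqref{eq:Hu} by replacing $Z$ with $L$ and dropping $K$. Define $\xi'$ and $\xi''$ by $a=\xi'+j\xi''$ and $\bar u=\xi'-j\xi''$. Then $a\bar u=(\xi')^2+(\xi'')^2$ and $a+u=2\re\xi'+2j\re\xi''$, and the parallelogram law gives
\begin{equation}\label{eq:complexify}
H_L(a,u)=2H_+(\xi')+2H_+(\xi'').
\end{equation}
Thus, any additional instability is caused by the difference between $Z$ and $L$.

\subsection{Preliminary results}
For a pair of exterior buses, define
\begin{align*}
h^+_{ik}&=|E_i\xi_i-E_k\xi_k|^2\\
&\quad+\sum\Big(\re(s_{nn'}\xi_n^2)+\frac{v_n^2}{\mu}(\re\xi_n)^2\Big),\\
h_{ik}&=|\bar E_iu_i-\bar E_ku_k|^2\\
&\quad+\sum\Big(2\re(s_{nn'}a_n\bar u_n)+\frac{v_n^2}{2\mu}|a_n+u_n|^2\Big),
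\end{align*}
where the sums run over $(n,n')\in\{(i,k),(k,i)\}$. Since \eqref{eq:mu} means $c_i\geq v_i^2\ell_i/\mu$, equation \eqref{eq:s} gives
\begin{equation}\label{eq:split}
H_+\geq\sum_{i<k}\ell_{ik}h^+_{ik},\qquad \Hu\geq Z(Ea)+\sum_{i<k}\ell_{ik}h_{ik}.
\end{equation}
Equality holds if \eqref{eq:mu} holds with equality and all $\kb$ vanish.

The form $h_{ik}$ describes a branch with two open terminals. A through branch and a $\Yg\Delta$ branch grounded at $i$ are described by
\[
h^{\mathrm{th}}_{ik}=h_{ik}+|E_ia_i-E_ka_k|^2,\qquad h^{\mathrm{g}}_{ik}=h_{ik}+v_i^2|a_i|^2 .
\]
We will use the conditions
\begin{gather}
d_{ik}<v_i^2,\quad(\kappa v_i^2+v_k^2-d_{ik})(v_i^2-d_{ik})>\kappa v_i^2v_k^2,\tag{C1}\label{C1}\\
d_{ik}<v_k^2,\tag{C2}\label{C2}\\
d_{ik}<v_i^2+v_k^2.\tag{C3}\label{C3}
\end{gather}

\begin{lemma}{\bf(Two-bus networks)}\label{lem:two}
As forms in the variables of the buses $i$ and $k$:
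\begin{enumerate}
\item under \eqref{C1}, $h^{\mathrm g}_{ik}$ is positive definite,
\item under \eqref{C2}, $h_{ik}$ is positive definite on $\{a_k=u_k=0\}$,
\item under \eqref{C3}, $\cos\theta_{ik}>0$, and $h^+_{ik}$ and $h^{\mathrm{th}}_{ik}$ are positive semidefinite. Their kernels are $\{\xi_i=\xi_k\in j\mathbb R\}$ and $\{a_i=a_k=-u_i=-u_k\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $|s_{ik}|^2=v_i^2|E_i-E_k|^2$ and $2\re s_{ik}=|E_i-E_k|^2+v_i^2-v_k^2$. Completing the square gives, for $g\geq0$,
\begin{multline}\label{eq:schur}
\min_{a_i}\Big(gv_i^2|a_i|^2+2\re(s_{ik}a_i\bar u_i)+\frac{v_i^2}{2\mu}|a_i+u_i|^2\Big)\\
=\frac{(g-1)v_i^2+v_k^2-d_{ik}}{1+2\mu g}\,|u_i|^2 .
\end{multline}
The forms $h_{ik}$ and $h^{\mathrm g}_{ik}$ are positive definite in $(a_i,a_k)$ for $u=0$. By \eqref{eq:schur} with $g\in\{0,1\}$, their Schur complements in the variables $(e^{-j\theta_i}u_i,e^{-j\theta_k}u_k)$ are
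\begin{equation}\label{eq:M}
\begin{aligned}
M&=\begin{bmatrix}v_k^2-d_{ik}&-v_iv_k\\-v_iv_k&v_i^2-d_{ik}\end{bmatrix},\\
M^{\mathrm g}&=\begin{bmatrix}v_i^2+(v_k^2-d_{ik})/\kappa&-v_iv_k\\-v_iv_k&v_i^2-d_{ik}\end{bmatrix}.
\end{aligned}
\end{equation}
Condition \eqref{C1} is $M^{\mathrm g}\succ0$, and \eqref{C2} is $M_{11}>0$. This proves items 1) and 2).

Let $C=v_iv_k\cos\theta_{ik}$. Condition \eqref{C3} is equivalent to $\kappa C>\mu(v_i^2+v_k^2)$, and hence implies $C>0$. Whenever $C>0$, expanding $h^+_{ik}$ with $\xi=\eta+j\delta$ gives
\begin{multline}\label{eq:hplus}
h^+_{ik}=C\big(\delta_i-\delta_k+(\eta_i+\eta_k)\tan\theta_{ik}\big)^2\\
+\frac{\kappa}{\mu}(v_i^2\eta_i^2+v_k^2\eta_k^2)-\frac{v_i^2v_k^2}{C}(\eta_i+\eta_k)^2 .
\end{multline}
By the Cauchy--Schwarz inequality,
\[
v_i^2v_k^2(\eta_i+\eta_k)^2\leq(v_i^2+v_k^2)(v_i^2\eta_i^2+v_k^2\eta_k^2).
\]
Under \eqref{C3}, the second line of \eqref{eq:hplus} is thus positive definite in $\eta$, which proves the claim for $h^+_{ik}$. The claim for $h^{\mathrm{th}}_{ik}$ follows from the two-bus case of \eqref{eq:complexify}.
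\end{IEEEproof}

It remains to distribute $Z$ over the pairs in \eqref{eq:split}. This is the main difficulty, because $Z$ and $L$ are reductions of different networks and one transformer may be shared by many pairs.

\begin{lemma}{\bf(Zero-sequence network, classes 2 and 3)}\label{lem:flow}
Let $x\in\C^{\Next}$ vanish on $\Nt$. If $\chi=3$, then $Z(x)\geq L(x)$. If $\chi=2$, then
\[
Z(x)\geq\sum\nolimits_{i<k,\ i,k\in\Ns}\ell_{ik}|x_i-x_k|^2 .
\]
\end{lemma}
\begin{IEEEproof}
The matrices are real, so we may take $x$ real. Suppose first that no link has an open end. This part of the proof does not use Assumption~\ref{as:basic}.

Let $\hat y$ attain the minimum in $L(x)$, and let $\Delta_e$ be the absolute difference of $\hat y$ across $e$. The currents $b_e\Delta_e$ flow towards decreasing $\hat y$ and are conserved at interior buses. They therefore decompose into flows $f_{\mc P}>0$ along links $\mc P$, each running from some bus $i$ to some bus $k$ with $x_i>x_k$.

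Assign to $\mc P$ the share $f_{\mc P}/\Delta_e$ of the susceptance of each of its branches. The shares of a branch $e$ sum to at most $b_e$. With these shares, $\mc P$ has the series reactance $X_{\mc P}=(x_i-x_k)/f_{\mc P}$, and
\[
L(x)=\sum\nolimits_{\mc P}f_{\mc P}(x_i-x_k)=\sum\nolimits_{\mc P}(x_i-x_k)^2/X_{\mc P}.
\]
It now suffices to show, for every extension $y$ of $x$, that
\begin{equation}\label{eq:pathbound}
\sum\nolimits_{e\in\mc P}\frac{f_{\mc P}}{\Delta_e}z_e(y)\geq\frac{(x_i-x_k)^2}{X_{\mc P}}.
\end{equation}
If $\mc P$ has no blocking branch, this is the Cauchy--Schwarz inequality. Otherwise, each end is grounded or lies in $\Nt$.

For a grounded end $i$, consider the segment from $i$ up to and including the first blocking branch, and let $X_i\leq X_{\mc P}$ be its reactance. By Cauchy--Schwarz, it contributes at least $x_i^2/X_i$ to the left side of \eqref{eq:pathbound}. This proves \eqref{eq:pathbound} if the other end is in $\Nt$, where $x$ vanishes. Both ends cannot be in $\Nt$, since $x_i>x_k$. If both ends are grounded, the two segments share no branch, because a branch has at most one grounded terminal. Then $X_i+X_k\leq X_{\mc P}$, and \eqref{eq:pathbound} follows from
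\[
\frac{x_i^2}{X_i}+\frac{x_k^2}{X_k}\geq\frac{(x_i-x_k)^2}{X_i+X_k}.
\]

If $\chi=2$, delete the buses in $\Nt$ and their branches, and mark the quantities of the remaining network by a prime. None of its links has an open end, so $Z(x)\geq Z'(x)\geq L'(x)$. The deletion retains all excursions between buses in $\Ns$ and does not increase any $B_n$. Hence $\ell'_{ik}\geq\ell_{ik}$ by \eqref{eq:weight}.
\end{IEEEproof}

\begin{lemma}{\bf(Zero-sequence network, class 1)}\label{lem:walk}
Let $\chi=1$ and let Assumption~\ref{as:cycle} hold. For distinct $i,k\in\Ns$ there are numbers $\lambda_{ik}=\lambda_{ki}\geq0$ and $\rho_{ik}\geq0$ such that $\lambda_{ik}+\rho_{ik}+\rho_{ki}=\ell_{ik}$, not all $\rho_{ik}$ vanish, and for all $x$
\[
Z(x)\geq\!\!\sum_{\substack{i<k\\ i,k\in\Ns}}\!\!\big(\lambda_{ik}|x_i-x_k|^2+\rho_{ik}|x_i|^2+\rho_{ki}|x_k|^2\big).
\]
\end{lemma}
\begin{IEEEproof}
We sort the excursions $\omega=(i,e_0,n_1,\dots,n_r,e_r,k)$ that start in $\Ns$ into three types. If $e_0$ is blocking, then $\omega$ is \emph{grounded} or \emph{open} according to the terminal of $e_0$ at $i$. If $e_0$ is a through branch and $r=0$, then $\omega$ is \emph{plain}.

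In the remaining case, $n_1$ lies in an exposed zone $A$. We call $\omega$ \emph{grounded} if one of its steps from a bus of $A$ enters a grounded terminal. Otherwise, consider its last step from a bus of $A$. Either this step enters an open terminal and $\omega$ is \emph{open}, or it is the final step along a through branch $e_r$ and $\omega$ is \emph{plain}.

By Assumption~\ref{as:cycle}, a branch between interior buses with an open terminal in $A$ is a bridge of the graph of interior buses. Consequently:
\begin{itemize}
\item[($*$)] an excursion that leaves $A$ through an open terminal at bus $n$ can return to $A$ only along the same branch, and hence only at $n$.
\end{itemize}
For distinct $i,k\in\Ns$, let $\lambda_{ik}$ and $\hat\rho_{ik}$ be the total weights of the plain and of the grounded excursions from $i$ to $k$.

\emph{Step 1: The reversal of a plain excursion between buses in $\Ns$ is plain.} This is clear for $r=0$. Otherwise $n_1,n_r\in A$, and $e_0$ and $e_r$ are through branches. By ($*$), every blocking branch at $A$ that the excursion uses in either direction has an open terminal in $A$. The claim follows, and so $\lambda_{ik}=\lambda_{ki}$.

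\emph{Step 2: An excursion between distinct buses in $\Ns$ and its reversal are not both open.} Suppose they are. If $r=0$, then $\omega$ is a link of class $0$, which is impossible. If $r\geq1$, choose a path of interior buses from $n_1$ to $n_r$ with the fewest blocking branches, and add $e_0$ and $e_r$ to obtain a link.

We claim that the end $i$ of this link is open. This is immediate if $e_0$ is blocking. Otherwise, let the last step of $\omega$ from $A$ enter the open terminal at $n\in A$ of a branch $e$. If this is the final step, then $n_r=n\in A$. The chosen path then has no blocking branch, and $e=e_r$ is the first blocking branch of the link. If it is not the final step, then $e$ is a bridge that separates $A$ from $n_r$, so the chosen path crosses $e$ from $n$. By minimality it uses no blocking branch before $e$, since that part could be replaced by a path in $A$. This proves the claim.

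By symmetry the end $k$ is open as well, which contradicts $\chi=1$.

\emph{Step 3: $\lambda_{ik}\leq\ell^0_{ik}$ and $\sum_k\hat\rho_{ik}\leq g_i$.} Fix an exposed zone $A$ and start the random walk at $n\in A$. Let $p_{\mathrm g}(n)$ be the probability that it enters a grounded terminal from $A$. Let $p_k(n)$ be the probability that it does not, and that it stops at $k$ by a step from $A$ along a through branch. On exterior buses, set $p_{\mathrm g}=0$ and let $p_k$ be the indicator of $k$.

Let $p$ be either function. After a step into an open terminal at $n$, the event in question requires a return to $A$. By ($*$) and the strong Markov property, its conditional probability is then at most $p(n)$. Conditioning on the first step and cancelling the open terminals gives
\[
B^0_n\,p(n)\leq\sum\nolimits_{\text{through }e=(n,n')}b_e\,p(n')+\sigma B^{\mathrm g}_n .
\]
Here $B^{\mathrm g}_n$ is the susceptance of the grounded terminals at $n$, and $B^0_n$ is $B^{\mathrm g}_n$ plus the susceptance of the through branches at $n$. Further, $\sigma=1$ for $p_{\mathrm g}$ and $\sigma=0$ for $p_k$.

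The corresponding probabilities of the zero-sequence walk satisfy these relations with equality. Since $A$ is connected and has a through branch to an exterior bus, the maximum principle shows that they are upper bounds for $p$. Multiplying by $b_{e_0}$ and summing over the first branch $e_0$ proves the claim. Through branches from $i$ to $k$ contribute equally to $\lambda_{ik}$ and $\ell^0_{ik}$. A grounded terminal at $i$ contributes its susceptance to $g_i$ and at most that to $\sum_k\hat\rho_{ik}$.

\emph{Step 4.} By Steps 1 and 2, every excursion from $i$ to $k$ is plain, is grounded, or has a grounded reversal. Hence $0\leq\ell_{ik}-\lambda_{ik}\leq\hat\rho_{ik}+\hat\rho_{ki}$. Choose $\rho_{ik}\in[0,\hat\rho_{ik}]$ with $\rho_{ik}+\rho_{ki}=\ell_{ik}-\lambda_{ik}$. The bound on $Z$ follows from Step 3 and \eqref{eq:Z}. Finally, a link of class $1$, traversed from its grounded end, is a grounded excursion. Its ends therefore satisfy $\lambda_{ik}<\ell_{ik}$.
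\end{IEEEproof}

In class 3, the comparison requires no bound on the gains.

\begin{lemma}{\bf(Unbalanced modes in class 3)}\label{lem:three}
Let $\chi=3$ and let Assumption~\ref{as:ground} hold. A positive-sequence stable operating point with $\cos\theta_{ik}>0$ for all coupled pairs is stable.
\end{lemma}
\begin{IEEEproof}
Let $N=Z-L$. Then $\Hu\geq H_L(a,u)+N(Ea)$, and both terms are nonnegative by \eqref{eq:complexify} and Lemma~\ref{lem:flow}. If $\Hu(a,u)=0$, then \eqref{eq:complexify} gives $a=-u\in\C\one$. This forces $a=u=0$ if $\Nt\neq\emptyset$. If $\Nt=\emptyset$, it remains to show that $N(E)>0$.

Split the network into pieces, each being either a branch between two exterior buses or a connected component of the interior buses together with its incident branches. Then $N$ is the sum of the corresponding matrices of the pieces. Each of these is positive semidefinite by the first part of the proof of Lemma~\ref{lem:flow}.

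Assumption~\ref{as:ground} gives $Z(\one)>0$. Hence some piece has a matrix $N'$ whose shunt vector $g'=N'\one\geq0$ is nonzero. The exterior buses of a piece are pairwise coupled, so $\re(E_i\bar E_k)>0$ for any two of them. It follows that $\one^{\mathsf T}N'E=\sum_ig'_iE_i\neq0$. Thus $N(E)\geq N'(E)>0$.
\end{IEEEproof}

Combining these results gives conditions for arbitrary voltage magnitudes.

\begin{theorem}{\bf(Pairwise stability conditions)}\label{thm:pair}
Let Assumption~\ref{as:ground} and \eqref{eq:mu} hold, and let a balanced operating point satisfy \eqref{C3} for all coupled pairs. Then it is positive-sequence stable. It is stable for all $\kb\geq0$ if one of the following holds:
\begin{enumerate}
\item $\chi=3$,
\item $\chi=2$, and \eqref{C2} holds for all coupled $i\in\Ns$, $k\in\Nt$,
\item $\chi=1$, Assumption~\ref{as:cycle} holds, \eqref{C2} holds for all coupled $i\in\Ns$, $k\in\Nt$, and \eqref{C1} holds for all ordered pairs of coupled buses in $\Ns$.
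\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Positive-sequence stability follows from \eqref{eq:split}, Lemma~\ref{lem:two}, and the connectedness of the graph of coupled pairs. Case 1) then follows from Lemma~\ref{lem:three}.

In case 3), Lemma~\ref{lem:walk} and \eqref{eq:split} give
\begin{multline*}
\Hu\geq\sum_{i<k,\ i,k\in\Ns}\big(\lambda_{ik}h^{\mathrm{th}}_{ik}+\rho_{ik}h^{\mathrm g}_{ik}+\rho_{ki}h^{\mathrm g}_{ki}\big)\\
+\sum_{i\in\Ns,\,k\in\Nt}\ell_{ik}h_{ik}.
\end{multline*}
In case 2), Lemma~\ref{lem:flow} gives the same bound with $\lambda_{ik}=\ell_{ik}$ and $\rho_{ik}=0$.

By Lemma~\ref{lem:two}, every term is nonnegative. If all terms vanish, then $a_i=a_k=-u_i=-u_k$ for every coupled pair, and so $a=-u\in\C\one$. In case 2) we have $\Nt\neq\emptyset$, and in case 3) some $\rho_{ik}$ is positive. Either fact forces $a=u=0$.
\end{IEEEproof}

\subsection{Main result}
Define angles $\gamma_0<\gamma_1<\gamma_2<\gamma_3$ in $[0^\circ,90^\circ)$ by
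\begin{equation}\label{eq:gamma}
\cos\gamma_\chi=1-\frac{t_\chi}{2\kappa},
\end{equation}
where
\[
t_0=0,\quad t_1=\frac{\kappa+2-\sqrt{\kappa^2+4\kappa}}{2},\quad t_2=1,\quad t_3=2 .
\]
As $\mu\to0$, the cosines tend to $1$, $(1+\sqrt5)/4$, $1/2$, and $0$. The angles thus tend to $0^\circ$, $36^\circ$, $60^\circ$, and $90^\circ$ (see Table~\ref{tab:angles}).

\begin{table}[t]\centering
\caption{Critical angles \eqref{eq:gamma}}\label{tab:angles}
\begin{tabular}{|c|l|c|c|c|}\hline
$\chi$ & Ends of worst link & $\mu\to0$ & $\mu=0.1$ & $\mu=0.5$\\ \hline
0 & open, open & $0^\circ$ & $0^\circ$ & $0^\circ$\\ \hline
1 & open, grounded & $36^\circ$ & $31.4^\circ$ & $21.1^\circ$\\ \hline
2 & open, three-phase & $60^\circ$ & $54.3^\circ$ & $41.4^\circ$\\ \hline
3 & no open end & $90^\circ$ & $80.4^\circ$ & $60^\circ$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}{\bf(Critical angle of a topology)}\label{thm:main}
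Fix $\mu>0$ and a topology of class $\chi$ that satisfies Assumption~\ref{as:ground}.
\begin{enumerate}
\item If $\chi=1$, let Assumption~\ref{as:cycle} hold as well. For all susceptances and all gains that satisfy \eqref{eq:mu}, every balanced operating point with nominal magnitudes and $|\theta_{ik}|<\gamma_\chi$ for all coupled pairs is stable.
\item For every $\gamma\in(\gamma_\chi,90^\circ)$ there are susceptances, gains that satisfy \eqref{eq:mu} with all $\kb=0$, and an unstable balanced operating point with nominal magnitudes and all $\theta_i\in[0,\gamma]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
At nominal magnitudes, $d_{ik}=2\kappa(1-\cos\theta_{ik})$ and
\[
\kappa\det M^{\mathrm g}=d_{ik}^2-(\kappa+2)d_{ik}+1 .
\]
The roots of this polynomial are $t_1<1$ and $1/t_1$. Thus \eqref{C1}, \eqref{C2}, and \eqref{C3} reduce to $d_{ik}<t_1$, $d_{ik}<t_2$, and $d_{ik}<t_3$. Item 1) is vacuous for $\chi=0$ and otherwise follows from Theorem~\ref{thm:pair}.

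For item 2), take a link $\mc P$ of class $\chi$ with ends $i$ and $k$. Label the ends so that $i$ is grounded if $\chi=1$, and $k\in\Nt$ if $\chi=2$. Let $e^\star$ be the first blocking branch seen from $i$ if $\chi\leq2$, and any branch of $\mc P$ if $\chi=3$.

Give $e^\star$ the susceptance $1$, the other branches of $\mc P$ the susceptance $1/\epsilon$, and all remaining branches the susceptance $\epsilon$. Let $E_i=e^{j\gamma}$, let $E_n=1$ for $n\neq i$, and let $m_{q,n}=\mu/\ell_n$ for all exterior $n$. Then \eqref{eq:split} holds with equality, and $d_{ik}>t_\chi$.

As $\epsilon\to0$, we have $L(x)\to|x_i-x_k|^2$ for every $x$. The lower bound follows by keeping only the branches of $\mc P$. The upper bound follows from an extension that is constant on $\mc P$ on either side of $e^\star$. Hence $\ell_{ik}\to1$, and all other coefficients of $L$ tend to zero.

If $\chi=3$, then $H_+\to h^+_{ik}$. Since $d_{ik}>2$ and $\cos\gamma>0$, the form \eqref{eq:hplus} is negative for $\eta_i=\eta_k=1$ and $\delta_i-\delta_k=-2\tan\gamma$.

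If $\chi\leq2$, let $x$ vanish on $\Nt$ and extend it as follows. Use $x_i$ on the part of $\mc P$ before the first blocking branch, $x_k$ on the part after the last blocking branch, and zero on all other interior buses. The end $k$ is open or $x_k=0$. Hence the only branch of $\mc P$ that can contribute to $\sum_eb_ez_e$ is $e^\star$, and only if $\chi=1$. It follows that, pointwise,
\[
\limsup_{\epsilon\to0}\Hu\leq\begin{cases}h^{\mathrm g}_{ik},&\chi=1,\\ h_{ik},&\chi\in\{0,2\}.\end{cases}
\]
By \eqref{eq:M}, the right side takes a negative value in each case:
\begin{itemize}
\item For $\chi=0$, the matrix $M$ has the eigenvalue $-d_{ik}<0$.
\item For $\chi=1$, either $t_1<d_{ik}\leq1$ and $\det M^{\mathrm g}<0$, or $d_{ik}>1$ and $M^{\mathrm g}_{22}<0$.
\item For $\chi=2$, we have $a_k=u_k=0$ and $M_{11}=1-d_{ik}<0$.
\end{itemize}
In all four classes, Lemma~\ref{lem:modes} shows instability for small $\epsilon$.
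\end{IEEEproof}

\begin{corollary}{\bf(Validity of the positive-sequence model)}\label{cor:pos}
For a topology that satisfies Assumption~\ref{as:ground}, the following are equivalent:
\begin{enumerate}
\item no link has an open end,
\item for all susceptances and gains, every positive-sequence stable operating point with $|\theta_{ik}|<90^\circ$ for all coupled pairs is stable.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:three} shows that 1) implies 2). If $\chi\leq2$, apply item 2) of Theorem~\ref{thm:main} with $\gamma\in(\gamma_\chi,\gamma_3)$. The resulting unstable operating point satisfies \eqref{C3} and is therefore positive-sequence stable.
\end{IEEEproof}

\subsection{Remedies for unfavorable topologies}
In the unstable examples for classes $0$ and $1$, one group of single-phase converters sends power to another. If a three-phase converter is present and such transfers are excluded, the limit $\gamma_2$ is recovered for the total angle spread. The proof uses the positive supersolution technique known from discrete Hardy inequalities \cite{KPP18}. Neither result in this subsection needs Assumption~\ref{as:cycle}.

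\begin{theorem}{\bf(Injections of equal sign)}\label{thm:export}
Consider a topology of any class with $\Nt\neq\emptyset$, and let \eqref{eq:mu} hold. A balanced operating point with nominal magnitudes is stable if all exterior angles lie in an interval of length less than $\gamma_2$, and either $P_i\geq0$ for all $i\in\Ns$ or $P_i\leq0$ for all $i\in\Ns$. The angle $\gamma_2$ cannot be increased in this statement.
\end{theorem}
\begin{IEEEproof}
Positive-sequence stability follows from Theorem~\ref{thm:pair}. At nominal magnitudes, $\sum_k\ell_{ik}d_{ik}=2\kappa Q_i\geq0$. Let $w=\bar Eu$. Dropping $Z\geq0$ in \eqref{eq:split} and applying \eqref{eq:schur} with $g=0$ to each pair gives
\begin{equation}\label{eq:hardy}
\Hu(a,u)\geq L(w)-2\kappa\sum\nolimits_{i\in\Ns}Q_i|w_i|^2 .
\end{equation}
Suppose that $P_i\geq0$ on $\Ns$. For $i\in\Next$, let
\[
\psi_i=\max\nolimits_k\theta_k-\theta_i,\qquad f_i=1-2\kappa(1-\cos\psi_i).
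\]
Since $0\leq\psi_i<\gamma_2$, we have $0<f_i\leq\cos\psi_i$. Using $\psi_k=\psi_i+\theta_{ik}$, we obtain for $i\in\Ns$
\[
(Lf)_i=2\kappa(Q_i\cos\psi_i+P_i\sin\psi_i)\geq2\kappa Q_if_i .
\]
Because $w$ vanishes on $\Nt$, the right side of \eqref{eq:hardy} is at least
\[
L(w)-\sum_i\frac{(Lf)_i}{f_i}|w_i|^2=\sum_{i<k}\ell_{ik}f_if_k\Big|\frac{w_i}{f_i}-\frac{w_k}{f_k}\Big|^2 .
\]
This is positive unless $w/f$ is constant, and hence unless $u=0$. For $u=0$ we have $\Hu\geq\frac12\sum_ic_i|a_i|^2$. Thus $\Hu$ is positive definite. If $P_i\leq0$ on $\Ns$, the same argument applies with $\psi_i=\theta_i-\min_k\theta_k$.

Finally, join one bus in $\Ns$ to one bus in $\Nt$ by a $\Delta\Delta$ transformer, with equality in \eqref{eq:mu} and $\kb=0$. By \eqref{eq:M}, this system is unstable for $|\theta_{ik}|>\gamma_2$.
\end{IEEEproof}

At zero power flow, one arbitrarily small positive phase-balancing gain suffices for stability \cite{NG22}. Under load, the size of the gains matters.

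\begin{theorem}{\bf(Phase-balancing gain)}\label{thm:gain}
Consider any topology and a balanced operating point such that
\begin{equation}\label{eq:gain}
\begin{bmatrix}\kb/m_{p,i}-Q_i&P_i\\P_i&Q_i+(1+\tau_i\kb)c_i\end{bmatrix}\succ0
\end{equation}
for all $i\in\Ns$. Then the operating point is stable if and only if it is positive-sequence stable.

Conversely, consider two buses in $\Ns$ with equal gains and nominal magnitudes that are joined by a $\Delta\Delta$ transformer. If the matrix in \eqref{eq:gain} has a negative eigenvalue, then this system is unstable.
\end{theorem}
\begin{IEEEproof}
Write $a_i=\hat\eta_i+j\hat\delta_i$ and $u_i=\hat\eta_i-j\hat\delta_i$ with $\hat\eta_i,\hat\delta_i\in\C$. The terms of bus $i$ in \eqref{eq:Hu}, including those in $K$, sum to twice the Hermitian form of the matrix \eqref{eq:gain} at $(\hat\delta_i,\hat\eta_i)$. Since $Z$ and $L$ are positive semidefinite, the first claim follows from Lemma~\ref{lem:modes}.

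In the two-bus system, $Z=0$, $P_2=-P_1$, and $Q_2=Q_1$. Let $(\hat\delta_1,\hat\eta_1)$ be a real vector on which the form of bus $1$ is negative. The form of bus $2$ takes the same value at $e^{j\psi}(-\hat\delta_1,\hat\eta_1)$ for every $\psi$. Since $|u_1|=|u_2|$, we can choose $\psi$ such that $L(\bar Eu)=0$. Then $\Hu<0$.
\end{IEEEproof}

\subsection{Interpretation of the conditions}
\subsubsection{Mechanism}
If the voltage magnitudes are held constant, then $a=-u$. Without feedback, \eqref{eq:Hu} becomes
\begin{equation}\label{eq:stiff}
\Hu=Z(Eu)+L(\bar Eu)-2\sum\nolimits_iQ_i|u_i|^2 .
\end{equation}
Unbalance creates zero- and negative-sequence voltages, which the network resists. It also shrinks the positive-sequence voltage, which releases magnetic energy wherever reactive power is injected. Phase balance is lost when the second effect dominates. That effect vanishes at zero power flow and therefore does not appear in \cite{NG22}. Accordingly, for $m_{q,i}\to0$ the condition \eqref{eq:gain} reduces to $\kb>m_{p,i}Q_i$.

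\subsubsection{Worst-case nature of the limits}
The angle $\gamma_\chi$ is a worst case over all susceptances. A given network may remain stable at larger angles, and Lemma~\ref{lem:modes} provides the exact test. In particular, $\gamma_0=0$ means that the topology alone guarantees no margin, not that every loaded operating point is unstable.

\subsubsection{Mutual coupling of lines}
As in \cite{NG22}, our lines have equal susceptances in all sequences. A line with a smaller zero-sequence susceptance is equivalent to a through branch in parallel with a branch that has two open terminals. If such a line connects two buses in $\Ns$ and its susceptance ratio is left free, the network has class $0$. Theorems~\ref{thm:export} and~\ref{thm:gain} use only $Z\geq0$ and apply to such lines without change.

\section{Case studies}\label{sec:cases}
The following examples are evaluated in closed form with $\kb=0$. In the first two, all buses belong to $\Ns$ and the magnitudes are held constant at their nominal value, so that \eqref{eq:stiff} applies.

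\subsection{Case 1: A single transformer}
Let two buses with equal gains $m_p$ be joined by a $\Yg\Delta$ transformer with susceptance $b$ and angle difference $\theta$. In the variables $\bar Eu$, the form \eqref{eq:stiff} has the matrix
\[
b\begin{bmatrix}2\cos\theta&-1\\-1&2\cos\theta-1\end{bmatrix}.
\]
The balanced modes of the angle dynamics have the eigenvalues $0$ and $-2m_pb\cos\theta$. The unbalanced modes have the double eigenvalues
\[
-m_pb(\cos\theta-\cos36^\circ),\qquad-m_pb(\cos\theta+\cos72^\circ).
\]
This is the example from Section~\ref{sec:setup}.

\subsection{Case 2: Instability at small angles}
Join bus $1$ to bus $2$ by a $\Yg\Delta$ transformer with susceptance $\beta$, grounded at bus $1$. Join bus $2$ to bus $3$ by a $\Delta\Delta$ transformer with susceptance $b$. This network meets the conditions of \cite[Thm.~2]{NG22}, but has class $0$.

Let $\theta_{12}=0$ and $\theta_{23}=\theta\in(0^\circ,60^\circ)$, and set $x=2\cos\theta-1$. The matrix of \eqref{eq:stiff} is
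\[
\begin{bmatrix}2\beta&-\beta&0\\-\beta&\beta+bx&-b\\0&-b&bx\end{bmatrix}.
\]
It is positive definite if and only if $\beta>2b(1/x-x)$. At $\theta=10^\circ$, phase balance is lost for $\beta<0.123\,b$. As $\beta/b\to0$, the stability limit is asymptotic to $\frac12\sqrt{\beta/b}$ radians.

\subsection{Case 3: Feeders on a meshed transmission system}
Consider a meshed network of transmission lines with any number of feeders. Each feeder consists of lines and is attached by one $\Yg\Delta$ transformer that is grounded on the feeder side. At least one feeder hosts single-phase converters. Then Assumptions~\ref{as:ground} and~\ref{as:cycle} hold.

If all buses in $\Ns$ lie on the feeders, the network has class $3$. By Corollary~\ref{cor:pos}, a positive-sequence study then suffices for angle differences below $90^\circ$.

If single-phase converters are also placed at transmission buses, and one of these buses is coupled to a bus in $\Ns$ on a feeder, the class drops to $1$. It cannot drop further, because links between transmission buses contain no transformer and no end on a feeder is open. The critical angle is then exactly $\gamma_1$, for any number of feeders and converters.

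\section{Summary and outlook}\label{sec:summary}
We studied self-balancing of single-phase grid-forming converters at loaded, balanced operating points of lossless networks. For networks that self-balance at zero power flow, and at nominal voltage magnitudes, the angle limit that a topology guarantees takes one of four explicit values. In class $1$, this statement relies on a cycle condition. Below $90^\circ$, the positive-sequence model is reliable for all parameters exactly if no link between converters has an open end. In the other topologies, stability can be secured by restricting the angles, by restricting the angles and the direction of the injections, or by a sufficiently large phase-balancing gain.

Assumption~\ref{as:cycle} enters only through Lemma~\ref{lem:walk}. Without it, we have shown only that the critical angle of a class $1$ topology is at most $\gamma_1$, and we do not know whether it can be smaller. Line losses, network dynamics, single-phase laterals, and unbalanced operating points are not covered and remain open.

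\end{document}
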